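# The Hidden Price of Opportunistic Switching in Risk-Neutral Panoramic Scene Delivery over Drifting Lossy Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—A server streaming a panoramic scene can change its quality level unnoticed right after a lost frame. Steiger, Wu, and Li modeled this by a bandit with reward-dependent switching costs and analyzed it for i.i.d. deliveries. We determine how far such opportunistic switching can be pushed when the delivery probabilities drift. There are $M\ge2$ quality levels, $N$ portions, and a known horizon $T\ge MN$. We compete with the best fixed arm and omit the variance penalty, under which a single change can force linear regret. Deliveries are independent over time, and each fails with probability at least a known $p\in(0,1/2]$. Suppose the mean rewards change at most $L$ times and have total variation at most $V$, while their gaps have total variation at most $G$, where $G\le V\le L\le T$. With $\Lambda=\min\{L,V^{2/3}T^{1/3}\}$, we prove that the minimax regret is $\widetilde\Theta(\sqrt{MT}+(MG\Lambda)^{1/3})$ when $N$, $p$, the lowest utility, and the switching weight are fixed. The lower bound shows that switches exempt from the penalty still lose reward. The matching algorithm never pays the penalty and does not know $G$, $V$, or $L$. In particular, with a fixed number of arms, square-root regret survives up to $V=T^{7/10}$, $L=T^{3/4}$, or $G=T^{1/2}$, and none of these exponents can be raised.**

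***Index Terms*—Panoramic scene delivery, reward-dependent switching costs, non-stationary bandits, minimax lower bounds.**

## I. Introduction

An edge server that streams an interactive panoramic scene must learn which portion of the scene to send and at what quality. Learning requires trying different qualities, which the user finds distracting. Steiger, Wu, and Li [1] charge for a quality change only when the frames on both sides of it are delivered. Their LOBOS algorithm exploits this through *opportunistic switching*: it may change arms after any lost frame.

The analysis in [1] assumes i.i.d. deliveries, although its authors note that head motion violates this assumption. Yet it is outside the i.i.d. regime that switching costs matter most, since there an ordinary switching cost raises the minimax regret from $\sqrt T$ to $\widetilde\Theta(T^{2/3})$ [3], [4]. Remark 1 of [1] compares LOBOS with a lower bound of this kind for *stochastically constrained* rewards, whose means drift while their gaps stay fixed [5]. That bound charges every switch. It leaves open what can be achieved when lost frames supply a linear number of exempt switches.

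We answer this question for the quality and switching terms of the objective. A lost frame exempts the next switch, but it also carries information about the channel. If losses tend to precede a recovery, then leaving an arm after a loss forfeits that recovery. We show that this effect acts as a hidden switching cost of order $G/T$, where $G$ is the total variation of the gaps between arms. A suitably timed switch loses no more than this, up to logarithmic factors.

### A. Related Work

*1) Reward-Dependent Switching Costs:* The model comes from [1]. Policies that leave an arm only after a failure go back to Robbins [2]. We know of no published minimax analysis of this cost under drift.

*2) Bandits with Switching Costs:* With $K$ arms, blocking gives regret $\widetilde O(K^{1/3}T^{2/3})$ [3]. Dekel et al. [4] matched this rate using a multi-scale random walk, and Gan [6] recently determined the logarithmic factor. To our knowledge, this is the best published guarantee that covers our drifting instances. Our lower bound uses the walk and the switch-counting argument of [4]. Comparing two arms around a random switching time appears in [6]. Offsetting the variance of an estimator by favoring an arm that just did well appears in [6]–[8].

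*3) Learning under Drift:* Variation budgets were introduced for bandits in [9], and path-length bounds without switching costs were proved in [8], [10]. We borrow four standard tools: log-barrier mirror descent [10], fixed-share forecasting [11], doubly robust estimation [13], and tuning by testing a claimed regret bound [14]. The quantity $V^{2/3}T^{1/3}$ is the known rate for forecasting a noisy sequence of total variation $V$ [12].

### B. Our Contributions

Let $K=MN$. Under the assumptions of Section II (no variance penalty, a fixed-arm benchmark, and independent deliveries that fail with probability at least $p$), we show the following.

1) Every policy has worst-case regret $\Omega(\sqrt{KT}+(MG\Lambda)^{1/3}/\log T)$, with a constant depending on the lowest utility and the switching weight (Theorem 2).

2) One algorithm attains $O(p^{-1}(\sqrt{KT}+(KG\Lambda)^{1/3})\log^4T)$ for all $G,V,L$ at once, with zero switching cost (Theorem 1). Its main new component is a rule that leaves an arm at a failure, with a mean departure time that is essentially independent of the failure pattern.

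3) The bounds match up to logarithms when $N$, $p$, the lowest utility, and the switching weight are fixed. They give the rate $\sqrt{MT}+M^{1/3}V^{5/9}T^{1/9}$ under a variation budget. They also show that the $T^{2/3}$ barrier for stochastically constrained rewards disappears on a lossy channel (Remark 2).

Section II states the model and Section III describes the algorithm. Sections IV and V prove the upper and lower bounds, and Section VI lists what remains open.

## II. Problem Setting

### A. Delivery Model

An *arm* $a=(m,n)\in[M]\times[N]$ consists of a quality level and a delivery portion. Its utility is $q_a\triangleq q_m$, normalized so that $0<q_1<\dots<q_M=1$. We assume $M\ge2$ and $K\triangleq MN\le T$.

Let $Z_a(t)\in\{0,1\}$ indicate that arm $a$ would deliver the viewport in slot $t$. The vectors $(Z_a(t))_a$ are independent over time. Their means $\mu_a(t)$ are unknown, are fixed in advance, and satisfy
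$$\mu_a(t)\le1-p \tag{1}$$
for some $p\in(0,1/2]$. The mean reward is $r_a(t)\triangleq q_a\mu_a(t)$.

The server knows $T$, $p$, and the utilities. In slot $t$, it plays $\widehat a(t)=(\widehat m(t),\widehat n(t))$ and observes $Z(t)\triangleq Z_{\widehat a(t)}(t)$. As in [1], the cumulative quality and switching cost are
$$R(T)\triangleq\sum_{t=1}^T\mathbf E[q_{\widehat m(t)}Z(t)],\qquad C(T)\triangleq\sum_{t=1}^{T-1}\mathbf E\big[\mathbb 1\{\widehat m(t+1)\ne\widehat m(t)\}Z(t)Z(t+1)\big].$$
For a switching weight $\alpha_C>0$, the regret is
$$\mathrm{Reg}(T)\triangleq\max_a\sum_{t=1}^Tr_a(t)-R(T)+\alpha_CC(T). \tag{2}$$

### B. Measures of Drift

Let $\partial_t\triangleq r(t+1)-r(t)\in\mathbb R^K$. For $0\le G\le V\le L\le T$, the class $\mathcal C(G,V,L)$ consists of the instances that satisfy (1) and
$$\sum_t\min_{z\in\mathbb R}\|\partial_t-z\mathbf 1\|_\infty\le G,\qquad\sum_t\|\partial_t\|_\infty\le V,\qquad\sum_t\mathbb 1\{\partial_t\ne0\}\le L.$$
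The three sums are always ordered in this way. The first ignores movement shared by all arms, so $G=0$ is the stochastically constrained regime. We write
$$\Lambda\triangleq\min\{L,V^{2/3}T^{1/3}\},\qquad\Psi^*\triangleq\sqrt{KT}+(KG\Lambda)^{1/3},$$
and note that $V\le\Lambda\le T$.

**Remark 1** (the variance penalty)**.** The objective of [1] also subtracts the cumulative variance of the delivered quality. As in the adversarial examples of [15], this can make sublinear regret impossible, here after only one change.

Take $N=1$, $(q_1,q_2)=(1/2,1)$, and unit weights. Let $\mu_1=\mu_2=1/2$ up to time $T/2$, and suppose arm 1 is played $\theta T$ times by then. Ignore switching costs and $O(\sqrt T)$ errors.

- If the channel stays the same and arm 1 is played $\theta'T\ge\theta T$ times overall, the objective is $(4-2\theta'+\theta'^2)T/16$. The regret against arm 2 is at least $\theta T/16$.
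- If both means drop to zero, the objective is $(1+\theta^2)T/16$. The regret against arm 1 is at least $(1/4-\theta/2)T/16$.

The law of $\theta$ is the same in both cases, so one expected regret is at least $T/96-O(\sqrt T)$. We therefore study (2).

## III. Algorithm Design

We call the algorithm ***C**entered **O**pportunistic **A**nd **S**elf-**T**uning* switching (COAST). Set
$$W\triangleq\lceil3p^{-1}\ln T\rceil,\qquad H\triangleq W\lceil1+3\ln T\rceil,$$
and divide time into *cells* of $H$ slots. Let $Y(c)\in[0,1]$ be the average reward collected in cell $c$. The initial arm is arbitrary. In each cell, the server either holds its arm or performs one *handover*.

### A. Centered Handovers

Leaving at the next failure would delay a switch by an amount that depends on the arm and the channel. We randomize the departure to remove this dependence from its mean.

A handover from $a$ to $a'$ begins on arm $a$. Number the slots of the cell $1,\dots,H$. The *age* of slot $t$ is $t$ minus the index of the last earlier failure in the cell, or $t$ if there is none.

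- After a failed slot, leave with probability $\text{age}/W$.
- Leave for certain after a slot of age $W$ or after slot $H$.

The rest of the cell is played with $a'$. We call these rules the *ideal process*. If they ever prescribe leaving after a delivered frame, COAST instead *freezes* and keeps its arm until time $T$. Thus COAST changes arms only after failures, and $C(T)=0$.

### B. Block-Based Comparisons

COAST consists of successive *runs*. A run has a regret target $\Psi\ge\sqrt{KT}$, a period $k$ that is a power of two with $16\le k\le16\sqrt{\Psi/K}$, and a learning rate $\eta\triangleq K/(5000\Psi)$.

*1) Blocks:* The run skips $U$ cells, where $U$ is uniform on $\{0,\dots,k-1\}$. From then on, the first eight of every $k$ cells form a *joint*. An independent fair coin makes either the first or the last four cells of each joint a *header*.

Block $\mathcal B_b$ starts at the first cell $h_b$ of the $b$th header and ends just before the next header. Its cells outside the header form its *core*. The server holds its arm until the first block. If the next block does not fit before time $T$, it holds its arm to the end.

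Set $w_c=0$ on headers, $w_c=2$ on the other halves of joints, and $w_c=1$ elsewhere. Let $k_b\triangleq\sum_{c\in\mathcal B_b}w_c$, and let $\Phi_c$ be the weight of the block up to and including cell $c$. Since $|k_b-k|\le8$,
$$8\le k/2\le k_b\le3k/2,\qquad\eta k_b^2\le1/8. \tag{3}$$

*2) Arm selection:* The run maintains a distribution $x_b$ over arms, with $x_1$ uniform. In block $b$, it independently draws $i_b,j_b\sim x_b$ and a core cell $S_b$ with $\mathbf P(S_b=c)=w_c/k_b$.

It hands over to $i_b$ in cell $h_b$ and holds that arm through cell $S_b-3$. It then hands over to $j_b$, in cell $S_b-1$ with probability $Y(S_b-3)$ and in cell $S_b-2$ otherwise. It holds $j_b$ for the rest of the block.

*3) Forecasts:* Let $\Pi$ be the law of a sequence $u$ on $\{0,1/T,\dots,1\}$ that starts uniformly and is redrawn uniformly with probability $1/T$ at each step. Given $y_1,\dots,y_{s-1}$, the *forecast* of $y_s$ is the mean of $u_s$ under weights proportional to
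$$\Pi(u)\exp\Big(-\tfrac12\sum_{s'<s}(u_{s'}-y_{s'})^2\Big).$$

Let $F_b^-$ be the forecast of $Y(S_b-3)$ from $Y(h_b+1),\dots,Y(S_b-4)$. For $c\ge S_b$, let $f_c$ be the forecast of $Y(c)$ from the later cells of the block, read in reverse order. Define
$$F_b^+\triangleq f_{S_b}+\sum_{c\in\mathcal B_b,\ c\ge S_b}\frac{w_c}{\Phi_c}\big(Y(c)-f_c\big),\qquad D_b\triangleq F_b^+-F_b^-.$$

*4) Update:* Let $\mathbf e_a$ be the $a$th basis vector and $B(u,x)\triangleq\sum_a\big(u_a/x_a-1-\ln(u_a/x_a)\big)$. The run sets
$$\widehat g_b\triangleq\frac{k_bD_b}{x_b(j_b)}\,\mathbf e_{j_b},\qquad x_{b+1}\triangleq\operatorname*{argmax}_{x}\big\{\eta\langle x,\widehat g_b\rangle-B(x,x_b)\big\},$$
where the maximum is over distributions.

### C. Self-Tuning

The best period depends on the hidden price of a switch, which the server must estimate. Let $\omega_c$ be the probability, over the draw of $S_b$, that $c\notin\{S_b-2,S_b-1\}$. Define
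$$\Delta_b\triangleq\sum_{c\in\mathcal B_b}\Big(\frac{w_c}{\omega_c}\mathbb 1\{c\notin\{S_b-2,S_b-1\}\}-1\Big)Y(c),\qquad\Xi_b\triangleq\eta k_b^2D_b^2+\Delta_b.$$
The run is *stopped* as soon as $\sum_b\Xi_b>4\kappa\Psi\ln T$, where $\kappa$ is the absolute constant in Lemma 7.

COAST goes through the levels $l=0,1,\dots$ with $\Psi=2^l\sqrt{KT}$. At each level, it tries every admissible $k$ once, starting a fresh run whenever the previous one is stopped.

## IV. Regret Upper Bound

Fix an instance in $\mathcal C(G,V,L)$. The lemmas concern the ideal process, and all constants in this section are absolute.

Let $\overline r(c)$ be the average of $r(t)$ over cell $c$. Let $\widetilde r(c)$ be $1/H$ times the sum of $r(t)$ over its first $W$ slots. Let $\gamma(c)$ be the largest oscillation of any gap $r_a-r_{a'}$ over the slots of cells $c-3,\dots,c$. Finally, let $\nu(c)\triangleq\|\overline r(c+1)-\overline r(c)\|_\infty$. Counting how often each increment $\partial_t$ contributes gives
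$$\sum_c\gamma(c)\le8G,\qquad\sum_c\nu(c)\le V,\qquad\sum_c\mathbb 1\{\nu(c)\ne0\}\le2L. \tag{4}$$

We first show that a handover earns almost the same as a switch scheduled after exactly $W$ slots. The error involves only the movement of the gaps.

**Lemma 1.** *Condition on the history before a handover from $a$ to $a'$ in cell $c$. For each cell $c'\in\{c,\dots,c+3\}$,*
$$\big|\mathbf E[Y(c)]-\overline r_{a'}(c)-\widetilde r_a(c)+\widetilde r_{a'}(c)\big|\le\gamma(c')+T^{-3}.$$
*The departure follows a delivered frame with probability at most $2HT^{-3}$.*

*Proof.* Let $\tau$ be the last slot played with $a$, and fix all outcomes of $a$ in the cell. Set $t_0=0$. Let $t_l$ be the earlier of $t_{l-1}+W$ and the first failure after $t_{l-1}$. Let $t_n$ be the last such time in the cell, so $0\le H-t_n<W$.

Put $z_l=(t_l-t_{l-1})/W$ and $s_l=\prod_{l'\le l}(1-z_{l'})$. The rule leaves at $t_l$ with conditional probability $z_l$, apart from the certain departure at $H$. Since $s_{l-1}z_l=s_{l-1}-s_l$,
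$$\mathbf E[\tau]=W\sum_{l\le n}s_{l-1}z_l+s_n(H-t_n)=W(1-s_n)+s_n(H-t_n).$$
Also $s_n\le\exp(-t_n/W)\le T^{-3}$. Hence $|\mathbf E[\tau]-W|\le WT^{-3}$ for every outcome sequence.

Now average over the outcomes. The event $\{\tau\ge t\}$ is determined before slot $t$, so the difference in the statement equals
$$\frac1H\sum_{t=1}^H\big(\mathbf P(\tau\ge t)-\mathbb 1\{t\le W\}\big)\big(r_a(t)-r_{a'}(t)\big).$$
The coefficients lie in $[-1,1]$ and sum to $\mathbf E[\tau]-W$. Replacing the gap by its value in the first slot proves the bound.

A departure after a delivered frame requires either $W$ consecutive successes or survival of all the randomized departures. By (1), this has probability at most $H(1-p)^W+T^{-3}\le2HT^{-3}$. □

All statements about a run are conditional on the history at its start. Let $\mathbf E_b$ condition further on $U$, on the coins of all its joints, and on everything before block $b$. Let $j_0$ be the arm held when the run starts, and define
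$$g_b\triangleq\sum_{c\in\mathcal B_b}w_c\overline r(c),\qquad d_b\triangleq\overline r_{i_b}(S_b-3)-\overline r_{j_b}(S_b-3).$$
We have $\omega_c\ge1-4/k_b\ge1/2$. Given $S_b$, every core cell other than $S_b-2$ and $S_b-1$ is held by an arm with law $x_b$. Therefore
$$\mathbf E_b[\Delta_b]=\langle x_b,g_b\rangle-\mathbf E_b\sum_{c\in\mathcal B_b}Y(c),\qquad|\Delta_b|\le32. \tag{5}$$
For the last bound, the positive coefficients in $\Delta_b$ total at most $8$ on cells of weight one and at most $24$ on cells of weight two. At most six coefficients are negative, and each of these equals $-1$.

Next, we compute what the server gains by staying longer on an arm that just did well.

**Lemma 2.** *In every block,*
$$\mathbf E_b\sum_{c\in\mathcal B_b}Y(c)\ge\sum_{c\in\mathcal B_b}\langle x_b,\overline r(c)\rangle+\tfrac12\mathbf E_b[d_b^2]+\langle\mathbf e_{j_{b-1}}-x_b,\widetilde r(h_b)\rangle-\gamma(h_b)-2\mathbf E_b[\gamma(S_b)]-2T^{-3}.$$

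*Proof.* Drop the index $b$ from $x,i,j,S,d$, and condition on $S$. Replace both handovers by switches after exactly $W$ slots. By Lemma 1, this changes the left side by at most $\gamma(h_b)+\gamma(S)+2T^{-3}$.

The first $W$ slots now use $j_{b-1}$. Every other slot uses an arm with law $x$, except for the $H$ slots between the two possible times of the second switch. Given $i$ and $j$, such a slot $t$ uses $i$ with probability $\overline r_i(S-3)$. Its expected reward is
$$\langle x,r(t)\rangle+\mathbf E\big[\overline r_i(S-3)(r_i(t)-r_j(t))\big]=\langle x,r(t)\rangle+\tfrac12\mathbf E\big[d\,(r_i(t)-r_j(t))\big],$$
because $i$ and $j$ are exchangeable. The last term is at least $\frac12\mathbf E[d^2]-\frac12\gamma(S)$. Sum over slots and divide by $H$. □

The following forecasting bound is standard [11], [12]. We include its proof for completeness.

**Lemma 3.** *Let $y_1,\dots,y_n\in[0,1]$ be independent, with $n\le T$. Suppose their means $\overline y_s$ change $l$ times and have total variation $v$. For every $\lambda\ge0$, reading $v/0$ as $\infty$, the forecasts $f_s$ satisfy*
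$$\sum_s\mathbf E(f_s-\overline y_s)^2=O\big(n\lambda^2+(1+\min\{l,v/\lambda\})\log T\big).$$

*Proof.* The map $u\mapsto\exp(-(u-y)^2/2)$ is concave on $[0,1]$. Applying Jensen's inequality to successive ratios of the total weight gives, for every grid sequence $u$,
$$\sum_s(f_s-y_s)^2\le\sum_s(u_s-y_s)^2+2\ln(1/\Pi(u)).$$
In expectation the noise variances cancel, so each $y_s$ may be replaced by $\overline y_s$.

Start a new piece whenever the mean moves by more than $\lambda$ from its value at the start of the current piece. This creates at most $1+\min\{l,v/\lambda\}$ pieces. On each piece, let $u$ be the starting mean rounded to the grid. Then $|u_s-\overline y_s|\le\lambda+1/T$, and $\ln(1/\Pi(u))$ is $O(\log T)$ per piece. □

We now show that the comparison $D_b$ is unbiased, and that its square exceeds $4d_b^2$ only by forecasting and drift errors.

**Lemma 4.** *We have $|D_b|\le2+\ln k_b$, and $\mathbf E_b\langle u-x_b,\widehat g_b\rangle=\langle u-x_b,g_b\rangle$ for every fixed distribution $u$. Moreover, $D_b^2\le4d_b^2+\zeta_b$ for variables $\zeta_b\ge0$ that satisfy, even if the stopping test is disabled,*
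$$\mathbf E\sum_b\zeta_b=O\big(k^{-1}(\Lambda+T/k)\log T\big).$$

*Proof.* Sums over $c$ and $s$ range over the core. The first claim follows from $\sum_cw_c/\Phi_c\le1+\ln k_b$.

For a real sequence $z$, put $A_s(z)=\sum_{c\ge s}w_cz_c/\Phi_c$. Then
$$\sum_sw_sA_s(z)=\sum_cw_cz_c,\qquad\sum_sw_sA_s(z)^2\le4\sum_cw_cz_c^2. \tag{6}$$
The identity follows by exchanging sums. The inequality is the Hardy–Copson inequality. To check it, apply Cauchy–Schwarz to
$$\sum_sw_sA_s^2=\sum_c\Phi_c(A_c^2-A_{c+1}^2)\le2\sum_c\Phi_cA_c(A_c-A_{c+1})=2\sum_cw_cz_cA_c.$$

Let $y_a(c)$ be the average of $q_aZ_a(t)$ over cell $c$, whether observed or not. Extend the reverse forecasts $f_c$ to the whole core using $y_j$. These forecasts do not depend on $S$, and $F^+=f_S+A_S(y_j-f)$. By (6), the average of $k_bF^+$ over $S$ is $\sum_cw_cy_j(c)$. Since $F^-$ is independent of $j$,
$$\mathbf E_b[\widehat g_b]=g_b-k_b\mathbf E_b[F^-]\,\mathbf 1.$$
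This proves the second claim.

For the third claim, take
$$\zeta_b=4\big(F^+-\overline r_j(S)\big)^2+4\big(\overline r_j(S)-\overline r_j(S-3)\big)^2+4\big(\overline r_i(S-3)-F^-\big)^2.$$
Split $y_j-f$ into $y_j-\overline r_j$ and $\overline r_j-f$. Independence across cells gives
$$\sum_sw_s\mathbf E_b\big[A_s(y_j-\overline r_j)^2\big]\le\sum_cw_c^2/\Phi_c=O(\log T).$$
Together with (6), this yields
$$k_b\mathbf E_b\big(F^+-\overline r_j(S)\big)^2=O\Big(\log T+\sum_c\mathbf E_b\big(f_c-\overline r_j(c)\big)^2\Big).$$

Each value of $S$ has probability at most $4/k$. So the last term of $\zeta_b$ has mean $O(1/k)$ times the cumulative squared error of the forward forecasts of $y_i$. The middle terms have total mean $O(V/k)$ over all blocks, by (4).

There are at most $2T/k$ blocks. By Lemma 3 and (4), their forecasting errors total
$$O\big(T\lambda^2+(T/k+\min\{L,V/\lambda\})\log T\big).$$
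Choose the better of $\lambda=0$ and $\lambda=(V/T)^{1/3}$, and use $V\le\Lambda$. □

The update obeys the usual log-barrier bounds [10].

**Lemma 5.** *For an arm $a$, let $u=(1-1/T)\mathbf e_a+\mathbf 1/(KT)$. On every sample path and for every $n$,*
$$\sum_{b\le n}\langle u-x_b,\widehat g_b\rangle\le\frac{K\ln T}\eta+\sum_{b\le n}\eta k_b^2D_b^2,\qquad\sum_{b\le n}\|x_{b+1}-x_b\|_1=O(\Psi\log T).$$

*Proof.* Put $\theta=\eta k_bD_b$. By (3) and Lemma 4, $|\theta|\le1/8$. The three-point inequality for Bregman divergences gives
$$\eta\langle u-x_b,\widehat g_b\rangle\le B(u,x_b)-B(u,x_{b+1})+\sup_{z>0}\{\theta(z-1)-(z-1-\ln z)\}.$$
The supremum equals $-\theta-\ln(1-\theta)\le\theta^2$. Telescope and use $B(u,x_1)\le K\ln T$.

The optimality conditions read
$$1/x_{b+1}(a')=(1-\theta\mathbb 1\{a'=j_b\})/x_b(a')+s,$$
where the multiplier $s$ has the sign of $\theta$. Hence $x_{b+1}(j_b)$ lies between $x_b(j_b)$ and $x_b(j_b)/(1-\theta)$, and all other coordinates move in the opposite direction. So $\|x_{b+1}-x_b\|_1\le4|\theta|$. These bounds sum to $O(\eta T\log T)=O(\Psi\log T)$. □

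The next two lemmas justify the tuning. Every run has regret within its target up to logarithmic factors and the cell length, and a well-tuned run is unlikely to be stopped.

**Lemma 6.** *For every admissible $(\Psi,k)$ and every arm $a$, the expected reward lost against $a$ during the run is $O(H\Psi\log T)$.*

*Proof.* We count reward in units of $H$. The slots outside blocks contribute $O(k)=O(\Psi)$. Let $n$ be the number of completed blocks, a bounded stopping time.

Up to $O(1)$, the difference $\sum_{b\le n}\sum_{c\in\mathcal B_b}(1-w_c)\overline r_a(c)$ is a sum over whole joints. Given $U$, the contributions of the joints are independent, symmetric, and bounded by four. By Doob's maximal inequality, replacing the reward of $a$ by $\sum_{b\le n}g_b(a)$ costs $O(\sqrt T)$ in expectation. Replacing $\mathbf e_a$ by the vector $u$ of Lemma 5 costs $O(1)$.

Optional stopping, (5), and Lemmas 4 and 5 now give
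$$\mathbf E\sum_{b\le n}\Big(\langle u,g_b\rangle-\sum_{c\in\mathcal B_b}Y(c)\Big)=\mathbf E\sum_{b\le n}\big(\langle u-x_b,\widehat g_b\rangle+\Delta_b\big)\le\frac{K\ln T}\eta+\mathbf E\sum_{b\le n}\Xi_b.$$
The last sum exceeds $4\kappa\Psi\ln T$ by at most one increment, which is $O(\log^2T)$. □

**Lemma 7.** *There is an absolute constant $\kappa$ such that, for every $\Psi\ge\Psi^*$, some admissible $k$ gives a run that is stopped with probability at most $1/4$.*

*Proof.* Let $k$ be the smallest power of two with $k\ge\max\{16,G/\Psi\}$. It is admissible because $KG^2\le KG\Lambda\le\Psi^3$. Disable the stopping test. By Markov's inequality, it suffices to prove
$$\mathbf E\max_{n\ge0}\sum_{b\le n}\Xi_b\le\kappa\Psi\ln T. \tag{7}$$

Put $I_b=d_b^2/2+\Delta_b$, so $|I_b|\le33$. By (3) and Lemma 4, $\Xi_b\le I_b+\eta k_b^2\zeta_b$. By (5) and Lemma 2, the term $\mathbf E_b[d_b^2]/2$ cancels in the bound on $\mathbf E_b[I_b]$. Therefore
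$$\begin{aligned}\Xi_b\le{}&\eta k_b^2\zeta_b+\gamma(h_b)+2\mathbf E_b[\gamma(S_b)]+2T^{-3}\\&+\big(I_b-\mathbf E_b[I_b]\big)+\sum_{c\in\mathcal B_b}(w_c-1)\langle x_b,\overline r(c)\rangle+\langle x_b-\mathbf e_{j_{b-1}},\widetilde r(h_b)\rangle.\end{aligned} \tag{8}$$

The first line is nonnegative. A given cell is some $h_b$ with probability at most $1/k$, and some $S_b$ with probability at most $4/k$. By (4) and Lemma 4, the first line has expected total
$$O\big(\eta(k\Lambda+T)\log T+G/k+1\big)=O(\Psi\log T).$$
Here we used $G/\Psi\le k\le16+2G/\Psi$, $KT\le\Psi^2$, and $KG\Lambda\le\Psi^3$.

In the second line, regroup the sums over cells by joints. Joint $b$ meets only blocks $b-1$ and $b$. For $b\ge2$, replace $x_b$ by $x_{b-1}$ both on joint $b$ and in the last term of (8). By Lemma 5, these replacements and the $O(1)$ end terms change any partial sum by $O(\Psi\log T)$.

Three sequences of bounded martingale differences remain:

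- the terms $I_b-\mathbf E_b[I_b]$;
- the terms $\langle x_{b-1}-\mathbf e_{j_{b-1}},\widetilde r(h_b)\rangle$, which are centered under $\mathbf E_{b-1}$;
- the terms $\pm\langle x_{b-1},z_b\rangle$, where $z_b$ is the difference between the sums of $\overline r$ over the two halves of joint $b$.

In the last sequence, the sign is the coin of joint $b$. That coin is independent of $U$, of the earlier coins, and of blocks $1,\dots,b-2$, which together determine $x_{b-1}$ and $z_b$.

Apply Doob's inequality to each sequence in its own filtration. Each has expected maximal partial sum $O(\sqrt T)=O(\Psi)$, which proves (7). □

**Theorem 1.** *COAST has $C(T)=0$. For all $0\le G\le V\le L\le T$ and every instance in $\mathcal C(G,V,L)$, its regret (2) satisfies*
$$\mathrm{Reg}(T)=O\Big(p^{-1}\big(\sqrt{KT}+(KG\Lambda)^{1/3}\big)\log^4T\Big).$$

*Proof.* By Lemma 1, COAST freezes with probability at most $2T^{-2}$. Its expected reward is therefore within $2/T$ of that of the ideal process.

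Let $l^*=O(\log T)$ be the first level whose target is at least $\Psi^*$. That target is at most $2\Psi^*$. Level $l$ has $O(l+\log T)$ runs, and by Lemma 6 each costs $O(H2^l\sqrt{KT}\log T)$ given that it starts. By Lemma 7, level $l^*+s$ is reached with probability at most $4^{-s}$. Summing over levels gives $O(H\Psi^*\log^2T)$, and $H=O(p^{-1}\log^2T)$. □

## V. Regret Lower Bound

We construct a random instance with two components. A shared random walk makes switching necessary for learning. Sparse perturbations, each reversed in the next slot, make every switch lose reward or incur the penalty.

### A. The Hard Instances

For the construction, assume $(MG\Lambda)^{1/3}\ge\sqrt{MT}$, which implies $G\ge\sqrt T$. Write $q=q_1$ and $\alpha=\min\{\alpha_C,1\}$, and set
$$J=\lfloor\log_2T\rfloor+1,\quad\ell=\Big\lceil\frac{2T}\Lambda\Big\rceil,\quad\sigma=\frac1{48J\sqrt\ell},\quad\pi=\frac{\alpha qG}{12T},\quad\delta=\frac{\pi q^2}{1024}.$$

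Divide time into *epochs* $e=1,2,\dots$ of $\ell$ slots, the last possibly shorter. Let $\rho(e)$ be $e$ with its lowest nonzero binary digit cleared. Define $\Gamma_0=0$ and $\Gamma_e=\Gamma_{\rho(e)}+\xi_e$, with independent $\xi_e\sim\mathcal N(0,\sigma^2)$. We use two facts from [4, Lemma 2]:

- each $\Gamma_e$ is a sum of at most $J$ of the variables $\xi$;
- each epoch belongs to at most $J$ of the intervals $(\rho(e),e]$.

Independently declare each slot $1\le t<T$ *active* with probability $\pi$. In an active slot, let $\beta_1(t),\dots,\beta_M(t)$ be independent fair signs. Set $\beta(t)=0$ at all other times, including $t=0$ and $t=T$.

For $\chi\in\{0,\dots,M\}$, $\epsilon\in(0,1/16]$, and a slot $t$ in epoch $e$, define
$$u_m(t)=\tfrac14+\operatorname{clip}\big(\Gamma_e+\epsilon\mathbb 1\{m=\chi\}\big),\qquad\mu_{mn}(t)=\frac q{q_m}\Big(u_m(t)+\frac{\beta_m(t)-\beta_m(t-1)}{32}\Big), \tag{9}$$
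where clip projects onto $[-1/8,1/8]$. The last bracket lies in $[1/16,7/16]$. Hence $q/16\le\mu_{mn}(t)\le7/16$, and (1) holds.

Fix a policy, viewed as a deterministic function of its observations and a random seed. Let $\mathbf P_\chi$ and $\mathbf E_\chi$ refer to the instance and the play together. Let $Q$ be the number of quality changes, whether charged or not.

### B. Analysis

**Lemma 8.** *For $T$ above an absolute constant, with probability at least $1-T^{-2}$, no clipping occurs and the instance belongs to $\mathcal C(G,V,L)$.*

*Proof.* By the Gaussian tail bound, $|\Gamma_e|\le1/(16\sqrt\ell)$ for all $e$, except with probability $2T\exp(-4.5J)$. By the Chernoff bound, at most $G/6$ slots are active, except with probability $\exp(-G/36)\le\exp(-\sqrt T/36)$. Suppose both events hold. Then no clipping occurs.

The walk changes at most $\Lambda/2\le L/2$ times and moves all mean rewards equally. Its total variation is at most
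$$\frac{\Lambda}{16\sqrt\ell}\le\frac{\Lambda^{3/2}}{16\sqrt T}\le\frac V{16}.$$
Each active slot adds at most three changes, and at most $1/8$ to each variation sum. Since $G\le V\le L$, all three budgets are met. □

The next lemma exhibits the hidden price. Leaving after a failure forfeits an expected recovery. Leaving after a success avoids an expected dip, but the penalty outweighs that gain.

**Lemma 9.** *For every $\chi$, the average of $R(T)-\alpha C(T)$ over the instances (9) is at most*
$$\mathbf E_\chi\Big[q\sum_tu_{\widehat m(t)}(t)\Big]-\delta\,\mathbf E_\chi[Q].$$

*Proof.* By summation by parts, the perturbations contribute
$$\frac q{32}\sum_{t=1}^{T-1}\mathbf E_\chi\big[\beta_{\widehat m(t)}(t)-\beta_{\widehat m(t+1)}(t)\big] \tag{10}$$
to the average reward.

Fix $t$. Condition on the walk, the seed, and all perturbations and observations before $t$. This determines $m=\widehat m(t)$, and also the quality $m_z$ that the policy will choose next if $Z(t)=z$.

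The vector $\beta(t)$ is independent of this conditioning. It has mean zero, and $\mathbf E[\beta_m(t)\beta_{m'}(t)]=\pi\mathbb 1\{m=m'\}$. Given $\beta(t)$, the success probability is a constant plus $q\beta_m(t)/(32q_m)$. So the $t$th term of (10), including the factor $q/32$, has conditional mean
$$\frac\delta{q_m}\big(\mathbb 1\{m_1\ne m\}-\mathbb 1\{m_0\ne m\}\big).$$

If $m_1\ne m$, the conditional expected penalty is at least $\alpha(q/16)^2\ge2\delta/q$. After subtracting it, the conditional mean is at most
$$-\delta\big(\mathbb 1\{m_1\ne m\}+\mathbb 1\{m_0\ne m\}\big).$$
This is at most $-\delta$ times the conditional probability of a quality change. Sum over $t$. □

We adapt the argument of [4] to bound the information gained per switch. Our walk is constant within each epoch, so we must also count comparisons made inside an epoch.

For $\chi\in[M]$, put $\iota(t)=\mathbb 1\{\widehat m(t)=\chi\}$ and $\iota(0)=0$. Let $Q_\chi$ count the changes of $\iota$, so that $\sum_\chi Q_\chi=2Q+1$.

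**Lemma 10.** *For $\chi\in[M]$, the laws of the action sequence satisfy*
$$\mathrm{KL}(\mathbf P_0\,\|\,\mathbf P_\chi)\le1200J^3\ell\epsilon^2\,\mathbf E_0[Q_\chi].$$

*Proof.* By data processing, we may enlarge the transcript. Begin it with the seed and all perturbations, which have the same law under both measures.

Let $\iota_e$ be the value of $\iota$ in the first slot of epoch $e$, and let $\iota_0=0$. Before the outcomes of epoch $e$, record a number $O_e$. It equals $\Gamma_e$ under $\mathbf P_0$ and $\Gamma_e+\epsilon\iota_e$ under $\mathbf P_\chi$. Set $O_0=0$.

Given the earlier transcript, $O_e$ is Gaussian with variance $\sigma^2$. Its mean is $O_{\rho(e)}$ under $\mathbf P_0$ and $O_{\rho(e)}+\epsilon(\iota_e-\iota_{\rho(e)})$ under $\mathbf P_\chi$. It therefore contributes divergence $\epsilon^2/(2\sigma^2)$ if $\iota_e\ne\iota_{\rho(e)}$, and zero otherwise. The sequence $(\iota_e)$ changes at most $Q_\chi$ times. By the second fact about $\rho$, at most $JQ_\chi$ epochs contribute.

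In a slot $t$ of epoch $e$, the argument of clip for the played arm is $O_e$ under $\mathbf P_0$ and $O_e+\epsilon(\iota(t)-\iota_e)$ under $\mathbf P_\chi$. These differ in at most $\ell Q_\chi$ slots. The Bernoulli divergence is at most $(\mu-\mu')^2/(\mu'(1-\mu'))$, which by (9) is at most $29\epsilon^2$.

The chain rule gives the bound $(1152J^3\ell+29\ell)\epsilon^2\mathbf E_0[Q_\chi]$. □

**Theorem 2.** *There are $c>0$ and $T_0$, depending only on $q_1$ and $\alpha_C$, with the following property. For $T\ge\max\{K,T_0\}$ and $0\le G\le V\le L\le T$, every policy, even one that knows $G$, $V$, and $L$, has*
$$\mathrm{Reg}(T)\ge c\Big(\sqrt{KT}+\frac{(MG\Lambda)^{1/3}}{\log T}\Big)$$
*on some instance in $\mathcal C(G,V,L)$.*

*Proof.* It suffices to prove the two terms separately.

For $2\le K\le T$, every policy has regret $\Omega(\sqrt{KT})$ on some i.i.d. Bernoulli bandit [16, proof of Theorem 5.1]. Keep each success of arm $a$ independently with probability $q/(2q_a)$. This simulates an instance in $\mathcal C(0,0,0)$ whose mean rewards are the original ones multiplied by $q/2$. The first term follows.

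The first term covers the case $(MG\Lambda)^{1/3}<\sqrt{MT}$, so we may now use the construction above. Lowering the switching weight to $\alpha$ can only lower the regret. Let $\mathcal R\ge2$ be two plus the policy's worst-case regret over $\mathcal C(G,V,L)$ with this weight. No instance has regret above $2T$. By Lemma 8, the average regret under each $\mathbf P_\chi$ is at most $\mathcal R-1$.

Let $T_\chi$ count the plays of quality $\chi$. The perturbations telescope along any fixed arm. Moreover, $u_\chi(t)\ge u_m(t)$ always, and the difference is $\epsilon$ for $m\ne\chi$ when no clipping occurs. Lemmas 8 and 9 therefore give
$$\delta\,\mathbf E_0[Q]\le\mathcal R-1,\qquad q\epsilon\big(T-\mathbf E_\chi[T_\chi]\big)\le\mathcal R\quad(\chi\in[M]). \tag{11}$$

Put $A=1200J^3\ell$. The first inequality gives $\sum_\chi\mathbf E_0[Q_\chi]\le2\mathcal R/\delta$. By Lemma 10 and the inequalities of Pinsker and Jensen,
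$$\frac1M\sum_{\chi=1}^M\mathbf E_\chi[T_\chi]\le\frac TM+T\epsilon\sqrt{\frac{A\mathcal R}{M\delta}}.$$
Choose $\epsilon=\min\{1/16,\frac14\sqrt{M\delta/(A\mathcal R)}\}$. The right side is then at most $3T/4$, so (11) gives $\mathcal R\ge q\epsilon T/4$.

If $\epsilon=1/16$, then $\mathcal R\ge qT/64\ge q(MG\Lambda)^{1/3}/64$. Otherwise, using $\ell\le3T/\Lambda$,
$$\mathcal R^3\ge\frac{q^2T^2M\delta}{256A}=\Omega\Big(\frac{\alpha q^5MG\Lambda}{J^3}\Big).$$
Since $(MG\Lambda)^{1/3}\ge\sqrt T$, the additive two in $\mathcal R$ is negligible for $T\ge T_0$. □

**Remark 2** (interpretation of the bounds)**.** Fix $N$, $p$, $q_1$, and $\alpha_C$. Theorems 1 and 2 give the following minimax rates, up to logarithmic factors.

| Restriction on the drift | Class | Minimax regret | Range of $\sqrt T$ regret (fixed $M$) |
|---|---|---|---|
| Total variation $V$ | $\mathcal C(V,V,T)$ | $\sqrt{MT}+M^{1/3}V^{5/9}T^{1/9}$ | $V\le T^{7/10}$ |
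| $L$ changes | $\mathcal C(L,L,L)$ | $\sqrt{MT}+M^{1/3}L^{2/3}$ | $L\le T^{3/4}$ |
| Gap variation $G$ | $\mathcal C(G,T,T)$ | $\sqrt{MT}+(MGT)^{1/3}$ | $G\le T^{1/2}$ |

The last row is the rate for an ordinary switching cost of size $G/T$ [3], [4]. At $G=0$ it equals $\sqrt{MT}$. Thus the $T^{2/3}$ switching-cost bound quoted in Remark 1 of [1] does not carry over to reward-dependent costs under (1). At $G=T$, the exemption no longer improves the exponent.

All failures in our hard instances can be attributed to transmission, with every portion covering the viewport. Theorem 2 therefore still holds if the server sees the prediction and transmission outcomes separately, as proposed for future work in [1].

## VI. Concluding Remarks and Future Work

On a lossy drifting channel, and without the variance penalty, opportunistic switching replaces the nominal switching cost by a hidden one that is set by the drift of the gaps. We proved that this cost is unavoidable and gave an algorithm that adapts to it without being told the amount of drift.

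Several questions remain. The drift terms in our two bounds differ by $N^{1/3}$, because COAST does not use free changes of portion. We have not determined the optimal dependence on $p$, and the upper bound does not cover arms that may stop failing altogether. Finally, Remark 1 shows that restoring long-term consistency under drift requires a different benchmark or a narrower class of channels.
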